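\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Pdr}{\mathrm{P}_{\mathrm{dr}}^n}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Idempotence Thresholds and Generation Loss for Successive Refinement Using Gaussian Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what happens when the output of a successive refinement code, built from Gaussian codebooks and successive minimum Euclidean distance encoding, is compressed again by the same code. The source is memoryless with second moment $\sigma^2$, and probabilities are taken over the source and the codebooks. For two layers of spherical codebooks, a base rate no smaller than its design value and a source with finite fourth moment, we derive a normal approximation of the probability that the indices change. This probability vanishes at the design rates and tends to one when the base rate is large. We then consider $K$ layers with $M$ codewords per node, where $K$ and $M$ both grow, the total rate tends to $R$ and the powers follow the usual exponential allocation. For spherical and i.i.d.\ Gaussian codebooks, we prove a sharp threshold at $K=M^{E(R)+o(1)}$, with $E(R)$ given in closed form. At one bit per symbol, the threshold is $M\approx K^{10.4}$. On the unstable side of either threshold, if the nodes have independent codebooks, we find the limiting distortion after any fixed number $t$ of generations. It is at least $\sigma^2(1-(1-e^{-2R})^t)$, where $R$ is the total rate. If the nodes of each layer share one codebook, as in a sparse regression code, the many-layer threshold is the same, but the limiting distortion remains $\sigma^2e^{-2R}$ for every fixed $t$.
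\end{abstract}

\section{Introduction}
In successive refinement~\cite{equitz,rimoldi}, a source is described in layers, and each layer improves the reproduction obtained from the earlier ones. Building on the one-layer results of Lapidoth~\cite{lapidoth} and of Zhou, Tan and Motani~\cite{ztm}, Bai, Wu and Zhou~\cite{bwz} proposed a two-layer code that uses only the second moment of the source. Its encoder finds the nearest word of a Gaussian codebook, and then the nearest word of a second Gaussian codebook centered at the first choice. They derived achievable second-order, moderate and large deviations asymptotics for this code. Codes of the same kind with a growing number of layers attain the Gaussian distortion-rate function at much lower complexity~\cite{vst,niw,crom}.

These analyses concern a source that is compressed once. However, a decoded signal is often stored or forwarded, and then compressed again by the same code. A one-layer minimum distance code is unaffected, because each codeword is its own nearest neighbor. Such a code is called \emph{idempotent}. Successive encoding gives no such guarantee. The reproduction is a base codeword plus a refinement, and this sum may lie closer to another base codeword. In the code of~\cite{bwz}, the encoder then continues with an independent refinement codebook and adds a new quantization error. The accumulation of such errors is called \emph{generation loss}.

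Two questions follow. When is successive refinement with Gaussian codebooks idempotent? When it is not, how much is lost in each generation? We answer both, for two layers of spherical codebooks and for a growing number of layers of either codebook type.

\subsection{Main Contributions}
We say that the code \emph{drifts} if the reproduction and the source are encoded into different indices. We first consider the spherical code of~\cite{bwz} with a base rate no smaller than its design value. For sources with finite fourth moment, Theorem~\ref{th:two} gives the critical base rate for drift and the associated dispersion. The code is idempotent with high probability at its design rates, but it drifts once the base codebook is sufficiently enlarged. Theorem~\ref{th:twoloss} shows that it then performs as if a new code were drawn for each of any fixed number of generations. Thus a higher rate can lead to a much larger distortion.

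We next consider $K\to\infty$ layers with $M\to\infty$ codewords per node, total rate $R$ and exponentially decreasing powers. Theorem~\ref{th:many} gives bounds on the drift probability with matching exponents. They locate a sharp threshold at $K=M^{E(R)+o(1)}$. Since $E(R)\sim e^{-2R}/4$ at high rate, an idempotent code with $M=K^b$ needs a degree $b$ that is exponential in $R$, although every $b>0$ attains the Gaussian distortion-rate function.

Finally, in the same regime, we compare independent codebooks at all nodes with one shared codebook per layer. The two ensembles have the same distortion law after one compression and the same drift probability. Nevertheless, beyond the threshold, the first loses its correlation with the source geometrically in the number of generations (Theorem~\ref{th:tree}), while the second has no generation loss (Theorem~\ref{th:shared}). In both statements the number of generations is fixed as the blocklength grows.

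\subsection{Other Related Works}
Idempotence has been measured and improved for learned codecs by Kim \emph{et al.}~\cite{kim}, O'Reilly \emph{et al.}~\cite{drift} and Haim and Shocher~\cite{haim}. We borrow the word ``drift'' from~\cite{drift}, whose codecs include residual vector quantizers. It is classical that sequential search of such a quantizer can miss the nearest reproduction vector~\cite{barnes}. Cohen \emph{et al.}~\cite{cohen} studied the different problem of lowering the rate of an already quantized source. We are not aware of an earlier threshold theorem for idempotence.

The closest analyses of many-layer codes are those of Venkataramanan, Sarkar and Tatikonda~\cite{vst}, No and Weissman~\cite{crom}, and Reeves and Venkataramanan~\cite{reeves}, who bound the distortion of one compression. Our Lemma~\ref{lem:path} extends the tracking of residual norms in~\cite{vst} to inner products and to inputs below the design power. The view of a random code as a gain followed by isotropic noise was developed by Kipnis and Reeves~\cite{kipnis}. Re-encoding resembles successive decoding of a superposition channel code~\cite{joseph}, except that the codeword is chosen by the source encoder and so depends on the codebook. The proof of Theorem~\ref{th:shared} uses the restricted isometry property of Cand\`es and Tao~\cite{candes}.

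\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:form} defines the codes and Section~\ref{sec:main} states the results. Sections~\ref{sec:two} to~\ref{sec:loss} contain the proofs, and Section~\ref{sec:conc} lists open questions. Three supporting lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:form}
\subsection*{Notation}
Logarithms are natural, $[M]:=\{1,\ldots,M\}$ and $|a|^+:=\max\{a,0\}$. The Gaussian tail function is $\mathrm{Q}(\cdot)$. For vectors in $\mathbb{R}^n$, we write $d(x,y):=\|x-y\|^2/n$, and $\cos(x,y)$ is the cosine of their angle. The symbols $o_P$ and $O_P$ denote orders in probability, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. A rotation is any orthogonal map.

\subsection{Problem Formulation}
The source $\bX$ consists of $n$ i.i.d.\ copies of a random variable $X$ with $\bbE[X^2]=\sigma^2\in(0,\infty)$. It is independent of the codebooks.

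\begin{definition}\label{def:code}
A $K$-layer code assigns a codebook $\{Y_v(i)\}_{i\in[M_k]}\subset\mathbb{R}^n$ to each node $v\in[M_1]\times\cdots\times[M_{k-1}]$, for each $k\in[K]$. Given an input $\bx$, the encoder sets $r_0:=\bx$. In layer $k$, with $v=(i_1,\ldots,i_{k-1})$, it computes
\begin{align}
i_k:=\arg\min_{i\in[M_k]}\|r_{k-1}-Y_v(i)\|,\qquad Y_k:=Y_v(i_k),\qquad r_k:=r_{k-1}-Y_k,
\end{align}
with ties resolved in favor of the smallest index. The description is $f(\bx):=(i_1,\ldots,i_K)$ and the reproduction is $T(\bx):=Y_1+\cdots+Y_K$.
\end{definition}

Each codebook in layer $k$ has independent codewords of power $P_k$. The layer is \emph{spherical} if they are uniform on the sphere of radius $\sqrt{nP_k}$, and \emph{i.i.d.\ Gaussian} if they have law $\mathcal{N}(0,P_kI_n)$. In the \emph{tree ensemble}, all nodes have independent codebooks. In the \emph{shared ensemble}, the nodes of a layer use one codebook, and different layers are independent. The code of~\cite{bwz} for distortion levels $D_2<D_1<\sigma^2$ is the tree ensemble with $K=2$ and
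\begin{align}
P_1=P_Y:=\sigma^2-\lambda D_1,\qquad P_2=P_Z:=\lambda D_1-D_2,\qquad \lambda\in(D_2/D_1,1].\label{eq:bwz}
\end{align}
Throughout, the total rate $\frac1n\sum_k\log M_k$ tends to some $R\in(0,\infty)$.

\subsection{Definitions of Performance Criteria}
\begin{definition}
The generations are $\bX^{(0)}:=\bX$ and $\bX^{(t)}:=T(\bX^{(t-1)})$. The computation of $\bX^{(t)}$ is called pass $t$. The ensemble drift probability is
\begin{align}
\Pdr:=\Pr\{f(\bX^{(1)})\neq f(\bX)\}.
\end{align}
\end{definition}
If there is no drift, then $\bX^{(t)}=\bX^{(1)}$ for all $t\geq1$. To describe the other case, we use the following notion.

\begin{definition}
An ensemble has \emph{response} $(\alpha(x),F(x))$ at $x>0$ if, for all deterministic inputs with $\|\bx\|/\sqrt n\to x$, we have $\ip{T(\bx)}{\bx}/\|\bx\|^2\to\alpha(x)$ and $\|T(\bx)\|/\sqrt n\to F(x)$ in probability. Given functions $\alpha$ and $F$, set
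\begin{align}
x_0:=\sigma,\qquad x_{t+1}:=F(x_t),\qquad \Delta_t:=\sigma^2+x_t^2-2\sigma^2\prod_{j=0}^{t-1}\alpha(x_j).\label{eq:Delta}
\end{align}
\end{definition}

\section{Main Results}\label{sec:main}
\subsection{Two Layers}
Consider the code in \eqref{eq:bwz} with two spherical layers and $R_{k,n}:=\frac1n\log M_k\to R_k>0$. Assume that the base rate is at least its design value, i.e.,
\begin{align}
R_1\geq\frac12\log\frac{\sigma^2}{\lambda D_1}.\label{eq:design}
\end{align}
Let $\theta_k:=\arcsin e^{-R_k}$. For $x>0$ and $|\kappa|<\sqrt{P_Z}$, define
\begin{align}
l(x)&:=x^2+P_Y-2x\sqrt{P_Y}\cos\theta_1, &
\psi(x)&:=\arccos\frac{x\cos\theta_1-\sqrt{P_Y}}{\sqrt{l(x)}},\\
\kappa(x)&:=\sqrt{P_Z}\cos\theta_2\cos\psi(x), &
\Rc(\kappa)&:=\frac12\log\frac{P_Y+P_Z+2\kappa\sqrt{P_Y}}{P_Z-\kappa^2}.
\end{align}
Condition \eqref{eq:design} is equivalent to $\kappa(\sigma)\geq0$. Let $\kappa_n(\cdot)$ be $\kappa(\cdot)$ with $R_{k,n}$ in place of $R_k$. Let $\mathrm{V}:=\mathrm{Var}[X^2]/(4\sigma^4)$ be the mismatched dispersion of~\cite{ztm}, and put
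\begin{align}
\mathrm{V}_{\mathrm{dr}}:=\Rc'(\kappa(\sigma))^2\Big(\sigma^2\kappa'(\sigma)^2\,\mathrm{V}+P_Z\sin^2\theta_2\sin^2\psi(\sigma)\Big)>0.
\end{align}

\begin{theorem}\label{th:two}
For two spherical layers, if \eqref{eq:design} holds and $\bbE[X^4]<\infty$, then
\begin{align}
\Pdr=\mathrm{Q}\left(\sqrt{\frac{n}{\mathrm{V}_{\mathrm{dr}}}}\,\Big(\Rc(\kappa_n(\sigma))-R_{1,n}\Big)\right)+o(1).
\end{align}
\end{theorem}

\begin{theorem}\label{th:twoloss}
For two spherical layers in the tree ensemble, suppose that \eqref{eq:design} holds and $R_1>\Rc(\kappa(\sigma))$. Then $d(\bX,\bX^{(t)})\to\Delta_t$ in probability for each fixed $t\geq1$, where \eqref{eq:Delta} is evaluated with
\begin{align}
\alpha(x)=\frac{\sqrt{P_Y}\cos\theta_1}{x}+\frac{\sqrt{P_Z}\cos\theta_2\,(x-\sqrt{P_Y}\cos\theta_1)}{x\sqrt{l(x)}},\qquad
F(x)^2=P_Y+P_Z+2\kappa(x)\sqrt{P_Y}.\label{eq:resp2}
\end{align}
Moreover, with $R=R_1+R_2$,
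\begin{align}
\Delta_t\geq\sigma^2\big(1-(1-e^{-2R})^t\big).\label{eq:forget}
\end{align}
\end{theorem}

Both theorems are proved in Section~\ref{sec:two}. We discuss their consequences first.

If equality holds in \eqref{eq:design}, then $\kappa(\sigma)=0$ and $\Rc(0)=\frac12\log\frac{\sigma^2-D_2}{\lambda D_1-D_2}>R_1$. Hence the spherical codes of~\cite[Theorem 1]{bwz} are idempotent w.h.p. On the other hand, $\Rc(\kappa(\sigma))\leq R_2+\log(1+\sqrt{P_Y/P_Z})$, so every sufficiently large $R_1$ causes drift.

For example, let $\sigma^2=\lambda=1$, $D_1=1/4$, $D_2=1/16$ and $R_2=\log2$. With the design rate $R_1=\log2$, every generation has limiting distortion $0.0625$. With $R_1=2\log2$, the first three generations have limiting distortions of about $0.058$, $0.114$ and $0.162$, and $\liminf_t\Delta_t\geq1$.

The dispersions in~\cite{ztm,bwz} come from the source alone. In contrast, $\mathrm{V}_{\mathrm{dr}}$ has a term due to the codebook, and it is positive even when $|X|$ is constant.

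\subsection{Many Layers: The Idempotence Threshold}
Now let $M_k=M$ for all $k$ and $\delta:=\frac1n\log M$. Each layer may be spherical or i.i.d.\ Gaussian. We assume that
\begin{align}
K\to\infty,\qquad M\to\infty,\qquad K\delta\to R,\qquad P_k=(1+o(1))\,2\delta\sigma^2e^{-2k\delta}\ \text{ uniformly in }k.\label{eq:regime}
\end{align}
This covers $P_k=D_{k-1}-D_k$ with $D_k=\sigma^2e^{-2k\delta}$, which extends \eqref{eq:bwz} with $\lambda=1$. It also covers the allocation of~\cite{vst}. With $\rho:=\sqrt{1-e^{-2R}}$, define
\begin{align}
E(R):=\begin{cases}
\dfrac{1}{e^{4R}-1}&\text{if }R\leq\dfrac12\log\dfrac{1+\sqrt5}{2},\\[3mm]
\dfrac{1-\rho}{\rho^2(1+\rho)}&\text{otherwise.}
\end{cases}\label{eq:E}
\end{align}

\begin{theorem}\label{th:many}
Assume \eqref{eq:regime}, and consider the tree or the shared ensemble. For every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$,
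\begin{align}
(1-o(1))\Big(1-e^{-KM^{-E(R)-\eta}}\Big)\leq\Pdr\leq KM^{-E(R)+\eta}+\Pr\Big\{\Big|\frac{\|\bX\|}{\sqrt n}-\sigma\Big|>\varepsilon\Big\}.\label{eq:bounds}
\end{align}
In particular, suppose that $\log K/\log M\to\chi\in[0,\infty]$.
\begin{enumerate}[i)]
\item If $\chi>E(R)$, then $\Pdr\to1$.
\item If $\chi<E(R)$, then $\Pdr\to0$. If also $\bbE[e^{\theta X^2}]<\infty$ for some $\theta>0$, then $\Pdr=M^{\chi-E(R)+o(1)}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:many} gives the proof. For $M=K^b$, the critical degree is $b=1/E(R)$. It is about $2.9$, $10.4$ and $58.1$ at rates of one half, one and two bits per symbol. For comparison, the experiments in~\cite{vst} use $b=2$ and $b=3$.

The branches of \eqref{eq:E} correspond to two mechanisms, as in the reliability function of orthogonal signals~\cite[Chapter 8]{gallager}. At high rate, the final quantization error is unusually aligned with a selected codeword, which then loses to a typical best competitor. At low rate, the competitor is atypical as well.

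These results concern the stated ensembles and are not converses for all codes. The cells of a successive minimum distance encoder are convex. A decoder that outputs an interior point of each cell, such as its centroid under a Gaussian law, is idempotent, but it is no longer the decoder of Definition~\ref{def:code}.

\subsection{Many Layers: Generation Loss}
For $x\in(0,\sigma]$, let $u$ solve
\begin{align}
u'(\tau)=\frac{(1-u(\tau))^2}{u(\tau)},\qquad u(0)=\frac{x}{\sigma},\qquad\text{and let}\qquad\gamma(\tau,\tau'):=\exp\Big(-\int_\tau^{\tau'}\frac{2\,\mathrm{d}s}{u(s)}\Big).\label{eq:ode}
\end{align}
The function $u$ is nondecreasing and at most one. With $\gamma:=\gamma(0,R)$, put
\begin{align}
\alpha(x)=1-\gamma,\qquad F(x)^2=(1-2\gamma)x^2+\sigma^2e^{-2R}u(R)^2.\label{eq:respK}
\end{align}
Lemma~\ref{lem:ineq} below shows that $F$ maps $(0,\sigma]$ into itself.

\begin{theorem}\label{th:tree}
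Assume \eqref{eq:regime} and $\liminf\log K/\log M>E(R)$. In the tree ensemble, $d(\bX,\bX^{(t)})\to\Delta_t$ in probability for each fixed $t\geq1$, where \eqref{eq:Delta} is evaluated with \eqref{eq:respK}. The bound \eqref{eq:forget} holds.
\end{theorem}

\begin{theorem}\label{th:shared}
Assume \eqref{eq:regime}. In the shared ensemble, $d(\bX^{(1)},\bX^{(t)})\to0$ and $d(\bX,\bX^{(t)})\to\sigma^2e^{-2R}$ in probability for each fixed $t\geq1$.
\end{theorem}

These theorems are proved in Section~\ref{sec:loss}. Beyond the threshold, some index changes within the first $o(K)$ layers in either ensemble. In the tree ensemble, this change replaces all later codebooks. In the shared ensemble, the later codewords remain available, and we show that the changes do not trigger an avalanche.

\section{Proof for Two Layers (Theorems~\ref{th:two} and~\ref{th:twoloss})}\label{sec:two}
\subsection{Preliminaries}
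This subsection applies to any number of layers. If $U$ is uniform on the unit sphere of $\mathbb{R}^m$ and $e$ is a unit vector, then
\begin{align}
\bbE\big[e^{s\ip Ue}\big]\leq e^{s^2/(2m)}.\label{eq:subg}
\end{align}
In $\mathbb{R}^n$, a cap of angle $\theta$ has normalized area $\Omega(\theta)=n^{O(1)}\sin^n\theta$, uniformly on compact subsets of $(0,\pi/2)$~\cite{shannon}. Hence the smallest angle between a fixed vector and $e^{nR_{k,n}}$ independent uniform directions is $\arcsin e^{-R_{k,n}}+O_P(\frac{\log n}{n})$.

\begin{lemma}\label{lem:proj}
Let $n\geq4$. Suppose that, given a $\sigma$-field $\mathcal{G}$, the law of $W$ is invariant under the rotations that fix pointwise a $\mathcal{G}$-measurable subspace of dimension at most two. Let $\Pi$ project onto that subspace and let $y$ be $\mathcal{G}$-measurable. With conditional probability at least $1-2e^{-a^2/4}$,
\begin{align}
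|\ip Wy-\ip{\Pi W}{\Pi y}|\leq a\|W\|\|y\|/\sqrt n.
\end{align}
\end{lemma}
\begin{proof}
The direction of $W-\Pi W$ is uniform in at least $n/2$ dimensions. Apply \eqref{eq:subg} and the Chernoff bound.
\end{proof}

Each of the $e^{n(R+o(1))}$ reproduction vectors has a uniform direction. A union bound over caps therefore shows that every response satisfies
\begin{align}
\alpha(x)^2x^2\leq(1-e^{-2R})F(x)^2.\label{eq:cos}
\end{align}

Consider the \emph{fresh process}, in which each pass uses an independent copy of the code. Assume that the response exists at $x_0,x_1,\ldots>0$. Then $\|\bX^{(t)}\|/\sqrt n\to x_t$ in probability. Given the past, the law of $\bX^{(t)}$ is invariant under the rotations that fix $\bX^{(t-1)}$. Let $j\leq t$, and let $y$ be determined by the first $j$ passes, with $\|y\|=O_P(\sqrt n)$. Repeated use of Lemma~\ref{lem:proj} gives
\begin{align}
\ip{\bX^{(t)}}{y}=\ip{\bX^{(j)}}{y}\prod_{m=j}^{t-1}\alpha(x_m)+o_P(n).\label{eq:chain}
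\end{align}
Taking $j=0$ and $y=\bX$ shows that $d(\bX,\bX^{(t)})\to\Delta_t$ for the fresh process. By \eqref{eq:cos} and \eqref{eq:chain},
\begin{align}
\cos^2(\bX^{(j)},\bX^{(t)})\leq(1-e^{-2R})^{t-j}+o_P(1).\label{eq:decor}
\end{align}
Since $\|\bX-\bX^{(t)}\|^2\geq\|\bX\|^2(1-\cos^2(\bX,\bX^{(t)}))$, the bound \eqref{eq:forget} follows.

\subsection{One Pass}
Let the input $\bx$ be independent of the code, with $\hat x:=\|\bx\|/\sqrt n\to x>0$ in probability. In a spherical layer, minimum distance means minimum angle. Thus the angle between $Y_k$ and $r_{k-1}$ is $\arcsin e^{-R_{k,n}}+O_P(\frac{\log n}n)$. By plane geometry, $\|r_1\|^2/n\to l(x)$, and the angle between $Y_1$ and $r_1$ tends to $\psi(x)$. The component of $Y_2$ orthogonal to $r_1$ has a uniform direction. Therefore
\begin{align}
\hat\kappa:=\frac{\ip{Y_1}{Y_2}}{n\sqrt{P_Y}}=\kappa_n(\hat x)+\vartheta\sqrt{P_Z}\sin\theta_2\sin\psi(x)+o_P(n^{-1/2}),\label{eq:khat}
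\end{align}
where $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb{R}^{n-1}$ and is independent of $\bx$. The components of $T(\bx)/\sqrt n$ along and orthogonal to $Y_1$ are $\sqrt{P_Y}+\hat\kappa$ and $\sqrt{P_Z-\hat\kappa^2}$. Hence, when $\hat\kappa>-\sqrt{P_Y}$,
\begin{align}
\cos(T(\bx),Y_1)=\sqrt{1-e^{-2\Rc(\hat\kappa)}}.\label{eq:own}
\end{align}
These components also give $F$ in \eqref{eq:resp2}. Lemma~\ref{lem:proj} gives $\ip{Y_2}{\bx}=\ip{Y_2}{r_1}\ip{r_1}{\bx}/\|r_1\|^2+o_P(n)$, which yields $\alpha$ in \eqref{eq:resp2}.

\subsection{The Unused Base Codewords}
Let $Y^{(j)}$ be the base codeword selected in pass $j$. The \emph{history} of $t$ passes consists of $\bX$, the selected base indices, the codewords $Y^{(1)},\ldots,Y^{(t)}$ and their refinement codebooks. Suppose that the histories of the actual and the fresh process are at total variation distance $o(1)$. This holds trivially for $t=1$. The selected indices are then distinct w.h.p.

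Given a history with distinct indices, the unused base codewords of the actual code are independent and uniform on the complement of
\begin{align}
\mathcal{C}:=\bigcup_{j\in[t]}\big\{y:\cos(y,\bX^{(j-1)})>\cos(Y^{(j)},\bX^{(j-1)})\big\}.
\end{align}
Their refinement codebooks are unconditioned. We can therefore generate the actual code from an independent code as follows. At the $t$ used indices, insert the codewords and refinement codebooks of the history. At the other indices, redraw from the complement of $\mathcal{C}$ each base codeword that lies in $\mathcal{C}$.

Let $Y^*$ be the base codeword that the independent code selects for $\bX^{(t)}$. We claim that w.h.p.
\begin{align}
Y^*\text{ is the unused base codeword of the actual code nearest to }\bX^{(t)}.\label{eq:claim}
\end{align}
It suffices to check this under the law of the fresh history. The index of $Y^*$ is uniform, so it is unused w.h.p. By Lemma~\ref{lem:proj},
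\begin{align}
\cos(Y^*,\bX^{(j-1)})=\cos\theta_1\cos(\bX^{(t)},\bX^{(j-1)})+o_P(1).
\end{align}
The caps in $\mathcal{C}$ have angles $\theta_1+o_P(1)$, so \eqref{eq:decor} shows that $Y^*\notin\mathcal{C}$ w.h.p. Finally, the normalized area $\omega_{\mathcal{C}}$ of $\mathcal{C}$ is $e^{-n(R_1+o_P(1))}$. Fix $\theta\in(\theta_1,\pi/2)$. Given the history, the expected number of redrawn codewords within angle $\theta$ of $\bX^{(t)}$ is at most $M_1\omega_{\mathcal{C}}\Omega(\theta)/(1-\omega_{\mathcal{C}})=o_P(1)$. This proves \eqref{eq:claim}.

\subsection{Proof of Theorem~\ref{th:two}}
If pass $2$ selects $Y^{(1)}$ again, its residual is exactly the refinement codeword of pass $1$, so almost surely there is no drift. By \eqref{eq:claim} with $t=1$, drift thus coincides with $\cos(Y^*,\bX^{(1)})>\cos(Y^{(1)},\bX^{(1)})$ up to an event of probability $o(1)$. By \eqref{eq:own},
\begin{align}
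\Pdr=\Pr\big\{\Rc(\hat\kappa)<R_{1,n}+O_P(n^{-1}\log n)\big\}+o(1).
\end{align}
The pair $\sqrt n(\hat x-\sigma,\vartheta)$ converges to independent centered normal variables with variances $\sigma^2\mathrm{V}$ and $1$. By \eqref{eq:khat} and the delta method, $\sqrt n(\Rc(\hat\kappa)-\Rc(\kappa_n(\sigma)))$ converges in law to $\mathcal{N}(0,\mathrm{V}_{\mathrm{dr}})$. The distribution functions converge uniformly, and the theorem follows.

\subsection{Proof of Theorem~\ref{th:twoloss}}
The function $\Rc$ increases to infinity on $[0,\sqrt{P_Z})$. Let $\kappa_{\rm c}>\kappa(\sigma)$ solve $\Rc(\kappa_{\rm c})=R_1$, and put $x_{\rm c}^2:=P_Y+P_Z+2\kappa_{\rm c}\sqrt{P_Y}$. We first show that
\begin{align}
0\leq\kappa(x_j)<\kappa_{\rm c}\quad\text{for all }j\geq0.\label{eq:invariant}
\end{align}
The definition of $\kappa_{\rm c}$ gives $x_{\rm c}^2\sin^2\theta_1=P_Z-\kappa_{\rm c}^2$ and $x_{\rm c}\cos\theta_1=\sqrt{P_Y}+\kappa_{\rm c}$. Hence $l(x_{\rm c})=P_Z$ and $\kappa(x_{\rm c})=\kappa_{\rm c}\cos\theta_2<\kappa_{\rm c}$. Also, $\kappa(\cdot)$ is increasing, because $\cot\psi(x)=\cot\theta_1-\sqrt{P_Y}/(x\sin\theta_1)$.

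If \eqref{eq:invariant} holds for $j$, then $\sqrt{P_Y+P_Z}\leq x_{j+1}<x_{\rm c}$. The upper bound gives $\kappa(x_{j+1})<\kappa_{\rm c}$. The lower bound and $R_1>\Rc(0)$ give $x_{j+1}\cos\theta_1>\sqrt{P_Y}$, so $\kappa(x_{j+1})>0$. This proves \eqref{eq:invariant} by induction.

Now suppose that the two histories of $t$ passes are at distance $o(1)$. For $j\in[t]$, equations \eqref{eq:chain} and \eqref{eq:own} give
\begin{align}
\cos(Y^{(j)},\bX^{(t)})=\cos(Y^{(j)},\bX^{(j)})\cos(\bX^{(j)},\bX^{(t)})+o_P(1)\leq\sqrt{1-e^{-2\Rc(\kappa(x_{j-1}))}}+o_P(1).
\end{align}
By \eqref{eq:invariant}, the square root is strictly less than $\cos\theta_1$. Thus w.h.p.\ $Y^*$ beats every used codeword, and by \eqref{eq:claim} both processes select it, with the same refinement codebook. The histories of $t+1$ passes are therefore at distance $o(1)$. By induction, the limit of $d(\bX,\bX^{(t)})$ is that of the fresh process.

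\section{Proof of the Idempotence Threshold (Theorem~\ref{th:many})}\label{sec:many}
\subsection{Preliminaries}
By scaling, let $\sigma=1$. Write $E:=E(R)$, $\ell:=\sqrt{2\log M}$ and $s_k:=e^{-k\delta}$. Then $\ell\to\infty$ and $\ell^2=2n\delta=o(n)$. An event is \emph{negligible} if its probability is at most $e^{-cn}$ for large $n$, where $c>0$ may depend on the tolerances but not on the layer. A union of $K^2M^2$ negligible events is negligible, and its probability is smaller than every fixed power of $1/M$.

Let $Y_{k,i}=\ell\varsigma_{k,i}U_{k,i}$, $i\in[M]$, be the codewords that the encoder meets in layer $k$. The unit vector $U_{k,i}$ is uniform and independent of $\varsigma_{k,i}\geq0$. Let $\calF_k$ be generated by the codewords met up to layer $k$, and let $y_k:=\|r_k\|/\sqrt n$. These codewords have the same joint law in both ensembles. With the input, they determine whether drift occurs. Thus $\Pdr$ is the same in both ensembles.

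The first lemma describes one pass. For later use, the pass may start below the root.

\begin{lemma}\label{lem:path}
Fix $x\in(0,1]$ and let $y(\tau):=e^{-\tau}u(\tau)$, with $u$ as in \eqref{eq:ode}. Start the encoder at a node of depth $h=o(K)$ with a deterministic residual $r_h$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that the following claims hold uniformly over $|y_h-x|\leq\varepsilon'$.
\begin{enumerate}[i)]
\item Outside a negligible event, $|\ip{r_j}{r_k}/n-y(j\delta)^2\gamma(j\delta,k\delta)|\leq\varepsilon$ for all $h\leq j\leq k\leq K$.
\item For each $h\leq k\leq K$, on an enlarged probability space, there are random scalars $\Gamma,N$ and a uniform unit vector $\xi$, with $\xi$ independent of $\calF_k$, such that
\begin{align}
r_K=\Gamma r_k-N\sqrt n\,\xi.\label{eq:rep}
\end{align}
Outside a negligible event, $\Gamma$ and $N$ are within $\varepsilon$ of $\gamma_k:=\gamma(k\delta,K\delta)$ and $\nu_k:=(y(K\delta)^2-\gamma_k^2y(k\delta)^2)^{1/2}$, respectively.
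\end{enumerate}
\end{lemma}

Claim i) shows that \eqref{eq:respK} is the response of the code, and also of each subtree rooted at depth $o(K)$. The next lemma will imply that lowering the input power cannot make the first layers more stable.

\begin{lemma}\label{lem:ineq}
For $x\in(0,1]$, let $q:=(1-\gamma)x$, $\nu:=(y(R)^2-\gamma^2x^2)^{1/2}$ and $\beta:=e^{-2R}$. Then $\nu>0$, $F(x)^2=q^2+\nu^2\leq1-\beta$, and
\begin{align}
\frac q\nu\leq\sqrt{\frac{1-\beta}{\beta}},\qquad\frac\gamma\nu\leq\sqrt{\frac{\beta}{1-\beta}}.\label{eq:ratios}
\end{align}
\end{lemma}

The exponent comes from an optimization over two points $p=(a,b)$ and $p'=(a',b')$ of the plane. They represent the selected codeword and a competitor.

\begin{lemma}\label{lem:opt}
Let $I(p,p'):=|\,\|p\|^2-1|^++|\,\|p'\|^2-1|^+$. If $\beta\in[e^{-2R},1]$ and
\begin{align}
a\geq1,\qquad(1-\beta)(a'-a)+\sqrt{\beta(1-\beta)}\,(b'-b)\geq\beta,\label{eq:constraint}
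\end{align}
then $I(p,p')\geq E$. For $\beta=e^{-2R}$ and any $\eta>0$, there are points that satisfy both inequalities strictly and have $a'<1$, $\|p'\|>1$ and $I(p,p')<E+\eta$.
\end{lemma}

We attach points to codewords as follows. Let $\xi$ be a uniform unit vector independent of $\calF_k$. Let $(e,e')$ be the Gram--Schmidt orthonormalization of $(r_{k-1},\xi)$, and put
\begin{align}
p_i=(a_i,b_i):=\frac{\sqrt n}{\ell}\big(\ip{U_{k,i}}{e},\ip{U_{k,i}}{e'}\big).
\end{align}
Given $\calF_{k-1}$ and $\xi$, these points are i.i.d. Their law $\mu$ has density $\frac{(n-2)\delta}{\pi}(1-2\delta\|p\|^2)^{(n-4)/2}$ on its support, which is $M^{-\|p\|^2+o(1)}$ uniformly on bounded sets. For $s\geq0$, fixed $\varepsilon\in(0,1)$ and large $n$, it follows that
\begin{align}
\mu\{\|p\|\geq s\}\leq M^{-(1-2/n)s^2},\qquad\Pr\{\max_ia_i<1-\varepsilon\}\leq e^{-M^\varepsilon}.\label{eq:tails}
\end{align}

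Call layer $k$ \emph{regular} if $|\ip\xi e|\leq\varepsilon$, $|\varsigma_{k,i}-s_k|\leq\varepsilon$ for all $i$, and $|\ip{U_{k,i}}{U_{k,j}}|\leq\varepsilon$ for all $i\neq j$. Irregularity is negligible by \eqref{eq:regime}, \eqref{eq:subg} and chi-square concentration. The encoder minimizes
\begin{align}
\|r_{k-1}-Y_{k,i}\|^2/n=y_{k-1}^2+2\delta\big(\varsigma_{k,i}^2-2\varsigma_{k,i}y_{k-1}a_i\big).\label{eq:score}
\end{align}
Let $p_*=(a_*,b_*)$ be the point of the selected codeword. For $i\neq i_k$, put $W_{k,i}:=(Y_{k,i}-Y_k)/\ell^2$. In a regular layer with $p_*$, $p_i$ and $y_{k-1}$ bounded,
\begin{align}
\ip{r_{k-1}}{W_{k,i}}&=s_ky_{k-1}(a_i-a_*)+O(\varepsilon),\nonumber\\
\sqrt n\ip{\xi}{W_{k,i}}&=s_k(b_i-b_*)+O(\varepsilon),\qquad\ip{Y_k}{W_{k,i}}=-s_k^2+O(\varepsilon).\label{eq:three}
\end{align}

\subsection{Upper Bound}
If pass $2$ repeats the first $k-1$ indices, it enters layer $k$ with the residual $r_k':=r_{k-1}-r_K$. For $i\neq i_k$, define the margin
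\begin{align}
m_{k,i}:=\frac{\|r_k'-Y_{k,i}\|^2-\|r_k'-Y_k\|^2}{2\ell^2}=\frac{\varsigma_{k,i}^2-\varsigma_{k,i_k}^2}{2}-\ip{r_k'}{W_{k,i}}.\label{eq:margin}
\end{align}
Call layer $k$ \emph{$\omega$-weak} if $m_{k,i}\leq\omega$ for some $i\neq i_k$. Drift implies that some layer is $0$-weak. Hence the next lemma and a union bound give the upper bound in \eqref{eq:bounds}.

\begin{lemma}\label{lem:weak}
For every $\eta>0$ there are $\omega,\varepsilon'\in(0,1)$ such that, for large $n$ and all inputs with $|y_0-1|\leq\varepsilon'$, each layer is $\omega$-weak with probability at most $M^{-E+\eta}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:path} with $x=1$ and $h=0$, and take $\xi$ from Claim ii) at layer $k$. Here $u\equiv1$, so with $\beta:=e^{-2(K-k)\delta}$ we have $\gamma_k=\beta$ and $\nu_k=s_k\sqrt{\beta(1-\beta)}$. By \eqref{eq:rep},
\begin{align}
r_k'=(1-\Gamma)r_{k-1}+\Gamma Y_k+N\sqrt n\,\xi.
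\end{align}
By \eqref{eq:tails}, outside an event of probability $o(M^{-E})$, the estimates of Lemma~\ref{lem:path} hold, the layer is regular, $\max_i\|p_i\|^2\leq E+3$ and $\max_ia_i\geq1-\varepsilon$. Then \eqref{eq:score} gives $a_*\geq1-O(\varepsilon)$, and \eqref{eq:three} gives
\begin{align}
m_{k,i}=s_k^2\Big(\beta-(1-\beta)(a_i-a_*)-\sqrt{\beta(1-\beta)}\,(b_i-b_*)\Big)+O(\varepsilon).
\end{align}
The implied constants depend only on $R$.

Take $\omega=\varepsilon$. In an $\omega$-weak layer, some pair $(p_*,p_i)$ satisfies \eqref{eq:constraint} up to $O(\varepsilon)$, with $\beta\in[e^{-2R}-\varepsilon,1]$. For small $\varepsilon$, this forces $I(p_*,p_i)\geq E-\eta/2$. Otherwise, by compactness, a limit point as $\varepsilon\to0$ would contradict Lemma~\ref{lem:opt}.

Cover the disc $\|p\|^2\leq E+3$ by finitely many squares, on each of which $\|p\|^2$ varies by at most $\eta/8$. The probability that two distinct indices have their points in given squares $\calQ$ and $\calQ'$ is at most
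\begin{align}
\min\{1,M\mu(\calQ),M\mu(\calQ'),M^2\mu(\calQ)\mu(\calQ')\}=\min\{1,M\mu(\calQ)\}\min\{1,M\mu(\calQ')\}.
\end{align}
If $\calQ\times\calQ'$ contains a pair with $I\geq E-\eta/2$, this is at most $M^{-E+3\eta/4+o(1)}$ by \eqref{eq:tails}. Summing over these pairs of squares proves the lemma.
\end{proof}

\subsection{Lower Bound}
The margins of different layers are dependent, since all of them involve $r_K$. We remove this dependence by revealing $\xi$ before the first $L:=\lceil K/\log M\rceil=o(K)$ layers. The result is stated in the form needed for later generations.

\begin{lemma}\label{lem:witness}
Fix $x\in(0,1]$ and $\eta>0$. Start the encoder at depth $h=o(K)$ with a deterministic residual $r_h$ such that $y_h\to x$. Let $S_k:=r_h-r_k$, so that the output is $z:=S_K$. There are constants $\omega,C>0$ with the following property. For each fixed $\varepsilon_0\in(0,\frac12)$, with probability at least $(1-o(1))(1-e^{-LM^{-E-\eta}})$, there are $h<k\leq h+L$ and $i\neq i_k$ such that $W=W_{k,i}$ satisfies
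\begin{align}
\ip zW\geq\omega,\qquad|\ip{r_h}{W}|\leq C,\qquad\max\big\{|\ip{S_{k-1}}{W}|,\,|\varsigma_{k,i}-1|,\,|\varsigma_{k,i_k}-1|\big\}\leq\varepsilon_0.\label{eq:witness}
\end{align}
\end{lemma}

We call such a vector $W$ a \emph{witness}. It has $\|W\|\leq3/\ell$. Suppose that another residual $r'$, started at the same node, selects the same indices through layer $h+L$. It then prefers $Y_k$ to $Y_{k,i}$, so $\ip{r'-S_{k-1}}{W}\leq(\varsigma_{k,i}^2-\varsigma_{k,i_k}^2)/2\leq2\varepsilon_0$. Therefore
\begin{align}
\ip{r'}{W}\leq3\varepsilon_0.\label{eq:follow}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Take $p,p'$ from the second part of Lemma~\ref{lem:opt}. Since $a>a'$, the strict form of \eqref{eq:constraint} and \eqref{eq:ratios} imply
\begin{align}
3\omega:=q(a'-a)+\nu(b'-b)-\gamma>0.\label{eq:omega}
\end{align}
Fix $\bar a\in(1,a)$. Choose small closed discs $\calQ$ and $\calQ'$ centered at $p$ and $p'$ with the following properties. The first coordinate exceeds $\bar a$ on $\calQ$ and is less than $1$ on $\calQ'$. The norm exceeds $1$ on $\calQ'$. The expression in \eqref{eq:omega} is at least $2\omega$ on $\calQ\times\calQ'$.

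Take $\xi,\Gamma,N$ from Lemma~\ref{lem:path} at layer $h+L$, and use this $\xi$ to define the points in all layers $h+1,\ldots,h+L$. Call such a layer \emph{marked} if exactly one point lies in $\calQ$, exactly one lies in $\calQ'$, and all other points have first coordinate at most $\bar a$. By \eqref{eq:tails}, the union of $\calQ'$ and the half-plane to the right of $\bar a$ has $\mu$-measure $o(1/M)$. Given $\calF_{k-1}$ and $\xi$, layer $k$ is thus marked with probability
\begin{align}
(1-o(1))M(M-1)\mu(\calQ)\mu(\calQ')\geq M^{-E-\eta}.
\end{align}
Hence some layer is marked with probability at least $1-e^{-LM^{-E-\eta}}$. Let $k$ be the first marked layer. Let $W$ be its codeword in $\calQ'$ minus its codeword in $\calQ$, divided by $\ell^2$.

Fix a small $\varepsilon>0$. Since $(h+L)\delta\to0$, the following hold outside a negligible event. All $L$ layers are regular, $\|S_j\|\leq\varepsilon\sqrt n$ for $h\leq j\leq h+L$, and $\Gamma,N$ are within $\varepsilon$ of $\gamma,\nu$. On this good event, \eqref{eq:score} shows that the codeword in $\calQ$ is selected. By \eqref{eq:rep},
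\begin{align}
z=\big[(1-\Gamma)r_{k-1}+\Gamma Y_k+N\sqrt n\,\xi\big]+S_{k-1}+\Gamma(S_{h+L}-S_k).\label{eq:z}
\end{align}
By \eqref{eq:three}, the inner product of the bracket with $W$ is at least $2\omega-O(\varepsilon)$. Also, $\ip{r_{k-1}}{W}$ and $\ip{r_k}{W}$ are $O(1)$. The projections of $W$ onto $\mathrm{span}(r_{k-1},\xi)$ and onto $\mathrm{span}(r_k)$ both have norm $O(n^{-1/2})$.

For the last two terms of \eqref{eq:z}, fix the value of $k$ and apply Lemma~\ref{lem:proj} twice with $a=\ell$, without conditioning on the good event.
\begin{itemize}
\item Given $\calF_{k-1}$, $\xi$ and the points and lengths in layer $k$, the law of $W$ is invariant under the rotations that fix $r_{k-1}$ and $\xi$. The vector $S_{k-1}$ is known.
\item Given $\calF_k$ and $\xi$, the law of $S_{h+L}-S_k$ is invariant under the rotations that fix $r_k$, because $\xi$ is independent of $\calF_{h+L}$. The vector $W$ is known.
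\end{itemize}
Each conditioning determines whether $k$ is the first marked layer. Hence both resulting inequalities hold with conditional probability at least $1-4M^{-1/2}$. On the good event, they give $\ip{S_{k-1}}{W}=O(\varepsilon)$ and $\ip{S_{h+L}-S_k}{W}=O(\varepsilon)$. Since $r_h=r_{k-1}+S_{k-1}$, all of \eqref{eq:witness} holds for small $\varepsilon$. A witness therefore exists with probability at least $(1-4M^{-1/2})(1-e^{-LM^{-E-\eta}})-e^{-cn}$. The last term is $o(M^{-E-\eta})$.
\end{proof}

Apply Lemma~\ref{lem:witness} with $x=1$, $h=0$, $\varepsilon_0<\omega/3$ and $\eta/2$ in place of $\eta$. If a witness exists, then $r'=z=\bX^{(1)}$ violates \eqref{eq:follow}, so the code drifts. The lemma holds along every sequence with $y_0\to1$, and $\|\bX\|/\sqrt n\to1$ in probability. Since $L\geq KM^{-\eta/2}$ for large $n$, the lower bound in \eqref{eq:bounds} follows.

Claims i) and ii) of Theorem~\ref{th:many} follow from \eqref{eq:bounds} by taking $\eta$ small. Under the exponential moment condition, the source term in \eqref{eq:bounds} is negligible by the Chernoff bound.

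\section{Proof of Generation Loss for Many Layers}\label{sec:loss}
We retain the notation of Section~\ref{sec:many}.

\subsection{When the Codebooks Are Independent (Theorem~\ref{th:tree})}
Choose $\eta>0$ with $LM^{-E-\eta}\to\infty$, so that Lemma~\ref{lem:witness} supplies a witness w.h.p. Let $\mathcal{D}_t$ be the event that the first $t$ passes visit $t$ distinct nodes at depth $(t-1)L$. The event $\mathcal{D}_1$ is certain. Assuming $\Pr(\mathcal{D}_t)\to1$, we prove the claim for generation $t$ and show that $\Pr(\mathcal{D}_{t+1})\to1$.

Let $h:=(t-1)L=o(K)$. We first note that the top $h$ layers carry little energy. If $h>0$, put $v:=\sum_{k\leq h}P_k=o(1)$. By \eqref{eq:subg}, the sum $\Sigma$ of the codewords on a fixed path to depth $h$ satisfies $\bbE[e^{\ip{\Sigma}{y}}]\leq e^{v\|y\|^2/2}$. Averaging over $y\sim\mathcal{N}(0,I_n/(2v))$ gives $\bbE[e^{\|\Sigma\|^2/(4v)}]\leq2^{n/2}$. There are $M^h=e^{o(n)}$ paths, so w.h.p.\ all of them satisfy
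\begin{align}
\|\Sigma\|^2\leq4vn=o(n).\label{eq:top}
\end{align}

Next, draw the top $h$ layers and $t$ independent subtrees $\calB_1,\ldots,\calB_t$, each with layers $h+1,\ldots,K$. Define an auxiliary process as follows. Pass $j$ encodes $\bX^{(j-1)}$ through the top layers and reaches a node $v_j$ with partial sum $\Sigma_j$. It gives the residual $w_j:=\bX^{(j-1)}-\Sigma_j$ to $\calB_j$, obtains the output $z_j$, and sets $\bX^{(j)}:=\Sigma_j+z_j$.

Attach $\calB_j$ at $v_j$ as long as $v_1,\ldots,v_j$ are distinct, and attach independent subtrees at all remaining nodes. Since $v_j$ is determined before $\calB_j$ is revealed, the resulting code has the law of the tree ensemble. The actual and auxiliary processes agree until a node is repeated. They therefore agree through pass $t$ on $\mathcal{D}_t$, and we may work with the auxiliary process.

The subtree $\calB_j$ is independent of the past and has response \eqref{eq:respK}. By \eqref{eq:top}, $w_j$ and $z_j$ differ from $\bX^{(j-1)}$ and $\bX^{(j)}$ by $o_P(\sqrt n)$. Hence the derivation of \eqref{eq:chain} applies, and $\|\bX^{(j)}\|/\sqrt n\to x_j\in(0,1]$. This gives $d(\bX,\bX^{(t)})\to\Delta_t$ and \eqref{eq:forget}.

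It remains to show that pass $t+1$ leaves the path of each pass $j\leq t$ by depth $h+L$. If it reaches $v_j$, its residual there is $r':=\bX^{(t)}-\Sigma_j$. Put $\bar\alpha:=\prod_{m=j}^{t-1}\alpha(x_m)>0$. By \eqref{eq:chain} and \eqref{eq:top},
\begin{align}
\ip{r'}{y}=\bar\alpha\ip{z_j}{y}+o_P(n)\qquad\text{for }y\in\{w_j,z_j\}.
\end{align}
The limiting Gram matrix of $(w_j,z_j)/\sqrt n$ is nonsingular, because $\nu>0$. Thus the projection $\Pi$ onto their span satisfies
\begin{align}
\Pi r'=(\bar\alpha+o_P(1))z_j+o_P(1)w_j.\label{eq:pr}
\end{align}

Apply Lemma~\ref{lem:witness} to $\calB_j$ and $w_j$, with $\varepsilon_0<\bar\alpha\omega/6$. Let $W$ be the first witness in lexicographic order, and let $W=0$ if there is none. Condition on $\bX$, the top layers, the subtrees other than $\calB_j$, and $z_j$. This determines $w_j$ and $r'$, because the later auxiliary passes use $\calB_j$ only through $z_j$. The conditional law of $\calB_j$ is invariant under the rotations that fix $w_j$ and $z_j$, and so is that of $W$. Lemma~\ref{lem:proj} with $a=\sqrt\ell$, together with \eqref{eq:witness} and \eqref{eq:pr}, shows that w.h.p.
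\begin{align}
\ip{r'}{W}=\ip{\Pi r'}{W}+o_P(1)\geq\bar\alpha\omega/2>3\varepsilon_0.
\end{align}
This violates \eqref{eq:follow}, so the two paths separate by depth $h+L=tL$. A union bound over $j\in[t]$ gives $\Pr(\mathcal{D}_{t+1})\to1$.

\subsection{When the Codebooks Are Shared (Theorem~\ref{th:shared})}
Take $\omega$ from Lemma~\ref{lem:weak} with $\eta=E/2$. By Markov's inequality, the number $m_0$ of $\omega$-weak layers in pass $1$ is $o_P(K)$. Put $\varepsilon:=\omega/16$.

The singular values of an $n\times m$ standard Gaussian matrix, $m\leq n$, lie within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$~\cite[Theorem II.13]{ds}. Its column norms then lie in the same interval. For fixed $c_0>0$, the $KM$ vectors $U_{k,i}$ have at most $e^{2c_0nR(1+o(1))}$ subsets of size $\lfloor2c_0K\rfloor=o(n)$. Take $s$ to be a small multiple of $\sqrt n$, and then take $c_0$ small. A union bound shows that w.h.p.\ every set of at most $2c_0K$ of these vectors has a Gram matrix within $\varepsilon$ of the identity in operator norm. Also, w.h.p.\ all $\varsigma_{k,i}\leq2$.

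On this event, let $J$ be any set of at most $c_0K$ layers. For $k\in J$, let $G_k$ be a difference of two distinct codewords of layer $k$, and put $G_J:=\sum_{k\in J}G_k$. The coefficients of $G_J$ in terms of the $U_{k,i}$ have squared norm at most $8\ell^2|J|$. Therefore
\begin{align}
\|G_J\|^2\leq16\ell^2|J|,\qquad\Big|\|G_J\|^2-\sum_{k\in J}\|G_k\|^2\Big|\leq16\varepsilon\ell^2|J|.\label{eq:rip}
\end{align}

We show by induction that $g:=\bX^{(t)}-\bX^{(1)}$ has norm $o_P(\sqrt n)$. This is trivial for $t=1$. Fix $c_1\in(0,c_0]$ and $m:=\lfloor c_1K\rfloor$. Suppose that passes $1$ and $t+1$ differ in at least $m$ layers, and let $J$ consist of the first $m$ of them. For $k\in J$, let $G_k:=Y_{k,i}-Y_k$, where $i$ is the new index. Pass $t+1$ enters this layer with the residual $r_k'+g-\sum_{j\in J,\,j<k}G_j$ and prefers $Y_{k,i}$ to $Y_k$. By \eqref{eq:margin},
\begin{align}
\Big\langle g-\sum_{j\in J,\,j<k}G_j,\;G_k\Big\rangle\geq\ell^2m_{k,i}.\label{eq:flip}
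\end{align}
If layer $k$ is not $\omega$-weak, the right side exceeds $\omega\ell^2$. In every layer it is at least $\ip{r_K}{G_k}$, because $Y_k$ is the nearest codeword to $r_{k-1}=r_k'+r_K$.

Sum \eqref{eq:flip} over $k\in J$. The left side becomes $\ip{g}{G_J}-\frac12(\|G_J\|^2-\sum_{k\in J}\|G_k\|^2)$. Applying \eqref{eq:rip} to $J$ and to its subset of weak layers gives
\begin{align}
4\ell\sqrt m\,\|g\|+8\varepsilon\ell^2m\geq\omega\ell^2(m-m_0)-4\ell\sqrt{m_0}\,\|r_K\|.
\end{align}
Since $\ell^2m/n\to2c_1R$, division by $\ell^2m$ yields $\omega/2\geq\omega-o_P(1)$. This has probability tending to zero. Thus w.h.p.\ fewer than $m$ layers differ, and \eqref{eq:rip} gives $d(\bX^{(1)},\bX^{(t+1)})\leq32c_1R+o(1)$. As $c_1$ is arbitrarily small, the induction is complete. Finally, $d(\bX,\bX^{(1)})\to e^{-2R}$ by Lemma~\ref{lem:path}.

\section{Conclusion}\label{sec:conc}
We found idempotence thresholds for successive refinement with two spherical layers at or above the design base rate, and with many layers under the exponential power allocation. Beyond these thresholds, we determined the limiting distortion after any fixed number of generations. With many layers, repeated compression separates independent from shared codebooks, although a single compression cannot.

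Several cases remain open. These include two i.i.d.\ Gaussian layers, bounded $M$, and the critical window $K=M^{E(R)+o(1)}$. It would also be useful to let the number of generations grow with $n$. One could then ask how long a tree code takes to reach a fixed point or a cycle, and how long a shared code retains its distortion.

\appendix
\subsection{Proof of Lemma~\ref{lem:path}}
Let $A_k:=\max_ia_i$ and $\bar A_k:=\max_i|a_i|$ in layer $k$. These variables do not involve $\xi$, and the pairs $(A_k,\bar A_k)$ are i.i.d. For $\varepsilon'\in(0,1)$,
\begin{align}
H_k:=|A_k-1|+|\bar A_k-1|^+\leq\varepsilon'+2\cdot1\{A_k<1-\varepsilon'\}+2|\bar A_k-1|^+.
\end{align}
By \eqref{eq:tails}, $\Pr\{\bar A_k>1+s\}\leq2M^{-s}$ for all $s\geq0$ and large $n$. Hence $\bbE[M^{|\bar A_k-1|^+/2}]\leq3$. Also, $\bbE[M^{1\{A_k<1-\varepsilon'\}/2}]\leq2$. The Cauchy--Schwarz inequality gives $\bbE[M^{H_k/8}]\leq3M^{\varepsilon'/8}$, and so
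\begin{align}
\Pr\Big\{\sum_kH_k>2\varepsilon'K\Big\}\leq(3M^{-\varepsilon'/8})^K.
\end{align}
This is negligible. We may thus assume that $\sum_kH_k\leq2\varepsilon'K$ and that $|\varsigma_{k,i}-s_k|\leq\varepsilon'$ for all $k$ and $i$.

Suppose that $y_{k-1}\in[xe^{-R}/2,2]$. Then the selected codeword satisfies
\begin{align}
\varsigma_{k,i_k}a_*=s_k+O(\varepsilon'+H_k).\label{eq:step}
\end{align}
The upper bound uses $a_*\leq1+H_k$. The lower bound follows by comparing its value in \eqref{eq:score} with that of the codeword attaining $A_k$. Consequently,
\begin{align}
y_k^2-y_{k-1}^2=\delta(2s_k^2-4s_ky_{k-1})+O(\delta(\varepsilon'+H_k)).
\end{align}
The errors sum to $O(\varepsilon')$. By \eqref{eq:ode}, the function $y$ solves
\begin{align}
(y^2)'=2e^{-2\tau}-4e^{-\tau}y,\label{eq:yode}
\end{align}
whose right side is Lipschitz in $y^2$ on the above interval. The discrete Gr\"onwall inequality gives $y_k^2=y(k\delta)^2+O(\varepsilon')+o(1)$ up to and including the first exit from that interval. Since $xe^{-\tau}\leq y(\tau)\leq1$, there is no exit when $\varepsilon'$ is small.

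Next fix $j$ and put $c_k:=\ip{r_j}{r_k}/n$ for $k\geq j$. We have $Y_k=2\delta(\varsigma_{k,i_k}a_*/y_{k-1})r_{k-1}+Y_k^\perp$, with $Y_k^\perp$ orthogonal to $r_{k-1}$. By \eqref{eq:step}, for $k>j$ and large $n$,
\begin{align}
c_k-c_{k-1}=-\frac{2\delta c_{k-1}}{u(k\delta)}+O(\delta(\varepsilon'+H_k))-\frac{\ip{r_j}{Y_k^\perp}}{n}.
\end{align}
Given $\calF_{k-1}$, $\|Y_k\|$ and $\|Y_k^\perp\|$, the direction of $Y_k^\perp$ is uniform in the orthogonal complement of $r_{k-1}$. Multiply the last term by $1\{y_j\leq2,\|Y_k\|\leq2\ell\}$, which changes nothing on the event under consideration. By \eqref{eq:subg}, the resulting terms are sub-Gaussian martingale differences with variance proxy $O(\delta/n)$. Their partial sums have proxy $O(1/n)$, so outside a negligible event all of them are at most $\varepsilon'$ in absolute value. A second use of Gr\"onwall's inequality gives $c_k=y(j\delta)^2\gamma(j\delta,k\delta)+O(\varepsilon')$, uniformly in $j$ and $k$. This proves Claim i).

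For Claim ii), let $e:=r_k/\|r_k\|$. Given $\calF_k$, the component of $r_K$ orthogonal to $e$ has a uniform direction $\xi^\perp$. If this component vanishes, draw $\xi^\perp$ uniformly. Let $\vartheta$ be an independent copy of a coordinate of a uniform unit vector in $\mathbb{R}^n$, and set $\xi:=\vartheta e-\sqrt{1-\vartheta^2}\,\xi^\perp$. Given $\calF_k$, the vector $\xi$ is uniform on the sphere. Substituting $\xi^\perp=(\vartheta e-\xi)/\sqrt{1-\vartheta^2}$ into the orthogonal decomposition of $r_K$ gives \eqref{eq:rep}. The estimates for $\Gamma$ and $N$ follow from Claim i) with a smaller tolerance, because $|\vartheta|$ exceeds any fixed positive number only on a negligible event.

\subsection{Proof of Lemma~\ref{lem:ineq}}
Since $y/u=e^{-\tau}$, equation \eqref{eq:yode} shows that the derivative of $y(\tau)^2\gamma(\tau,R)^2$ is $2e^{-2\tau}\gamma(\tau,R)^2$. Hence
\begin{align}
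\nu^2=\int_0^R2e^{-2\tau}\gamma(\tau,R)^2\,\mathrm{d}\tau>0,\qquad\frac{\nu^2}{\gamma^2}=\int_0^R2e^{-2\tau}\gamma(0,\tau)^{-2}\,\mathrm{d}\tau.
\end{align}
As $u\leq1$, we have $\gamma(\tau,\tau')\leq e^{-2(\tau'-\tau)}$ for $\tau\leq\tau'$. Thus $\nu^2\leq\beta(1-\beta)$ and $\nu^2/\gamma^2\geq(1-\beta)/\beta$. The identity $F(x)^2=q^2+\nu^2$ restates \eqref{eq:respK}. By \eqref{eq:cos}, $q^2\leq(1-\beta)(q^2+\nu^2)$. This gives the first inequality in \eqref{eq:ratios}, and also $F(x)^2\leq\nu^2/\beta\leq1-\beta$.

\subsection{Proof of Lemma~\ref{lem:opt}}
For $\beta=1$, the constraints are infeasible. Otherwise write $\beta=e^{-2R'}$ with $0<R'\leq R$, and let $\varrho:=\sqrt{1-\beta}$ and $m:=\max\{1,\|p'\|\}$. Dividing the second inequality in \eqref{eq:constraint} by $\varrho$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align}
m\geq\varrho a'+\sqrt\beta\,b'\geq\varrho a+\sqrt\beta\,b+\frac\beta\varrho\geq\frac1\varrho+\sqrt\beta\,b.
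\end{align}
Therefore
\begin{align}
I(p,p')\geq b^2+m^2-1\geq\frac{(|1/\varrho-m|^+)^2}{\beta}+m^2-1.
\end{align}
Over $m\geq1$, the right side is minimized at $m_*:=\max\{1,1/(\varrho(1+\beta))\}<1/\varrho$. The second entry attains the maximum exactly when $\beta^2+\beta\geq1$, and the minimum is then $\beta^2/(1-\beta^2)$. Otherwise it is $(1-\varrho)/(\varrho^2(1+\varrho))$. In both cases it equals $E(R')$. The function $E(\cdot)$ is continuous and decreasing, so $E(R')\geq E(R)$.

For $R'=R$, the points $p=(1,(m_*-1/\varrho)/\sqrt\beta)$ and $p'=m_*(\varrho,\sqrt\beta)$ satisfy \eqref{eq:constraint} with equality. They have $a'<1$ and $I(p,p')=E(R)$. Multiplying $p'$ by a factor slightly larger than one, and then increasing $a$ by a sufficiently small amount, gives the required points.

\end{document}
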